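\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ts}{\theta_{\star}}

\title{Thompson Sampling Needs Exponentially Many\\ Hypothetical Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear contextual bandits, Thompson Sampling can be made minimax optimal by using the contexts of unselected arms. Recent work proposes to replace these contexts with $d+1$ hypothetical ones that have the same Gram matrix. This paper determines what any such compression can achieve when contexts may depend on the history. Suppose a sampler keeps its played data, the Gram matrix of all arms, and $B$ further contexts and $B$ bits from each round. For $d^4\le T\le e^d$, its optimal worst-case regret is
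\[
\Theta\left(d^{3/2}\sqrt{\frac{T\log T}{\min\{d,\log(T+B)\}}}\right),
\]
with universal constants. The lower bound holds for every estimator and every sampling distribution. Thus augmentation of polynomial size gains only a constant factor over none, and the minimax rate requires $T+B=e^{\Omega(d)}$. A separate example shows that the algorithm \texttt{HCSA+TS} has linear regret on two fixed arms.
\end{abstract}

\noindent\textbf{Keywords:} Thompson Sampling, regret lower bound, data augmentation, hypothetical contexts, memory.

\section{Introduction}

In a linear contextual bandit (LinCB), a learner repeatedly chooses among $K$ arms, each described by a context in $\RR^d$. It observes a noisy linear reward for the chosen arm only, but it sees the contexts of all arms.

The two standard algorithms use these contexts differently. \texttt{LinUCB} measures the uncertainty of every current arm and has regret $\tilde O(d\sqrt T)$ over $T$ rounds. Thompson Sampling (\texttt{LinTS}) draws a parameter using past data and acts greedily. Its guarantee is $\tilde O(d^{3/2}\sqrt T)$.

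Unselected contexts can close this gap. The sampler of \citet{zhang2022} has regret $O(d\sqrt{T\log T})$, but its distribution involves every context of every earlier round. \citet{kim2025} proposed a cheaper method, \texttt{HCSA+TS}, which replaces the $K$ contexts of a round with at most $d+1$ \emph{hypothetical contexts} that preserve their Gram matrix. This proposal raises a question that does not depend on any one estimator: how many hypothetical contexts does Thompson Sampling need?

This paper answers the question up to universal constants, for contexts that may depend on the history. With a budget of $B$ contexts and $B$ bits per round, the optimal regret of a sampler is of order $d^{3/2}\sqrt{T\log T/\min\{d,\log(T+B)\}}$. The rate is $d^{3/2}\sqrt T$, without logarithms, whether $B$ equals $0$, $d+1$ or $T^{100}$. The lower bound allows unlimited computation and a compression rule that adapts to all observed data. The same construction shows that, with polynomially many arms, compression costs a factor $\tilde\Omega(d^{1/4})$ even for learners that are not samplers.

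Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} defines the model. Section~\ref{sec:constructions} presents a hard environment and a matching sampler, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:example} shows that the regret bound stated by \citet{kim2025} fails even for fixed contexts.

\section{Related Literature}\label{sec:related}

\begin{table}[t]
\centering\small
\caption{Regret of samplers and what they retain from unselected contexts}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference} & \textbf{Regret} & \textbf{Contexts} & \textbf{Retained}\\
\midrule
\citet{agrawal2013} & $O(d^{3/2}\sqrt T\log T)$ & Adaptive & Nothing\\
\citet{zhang2022} & $O(d\sqrt{T\log T})$ & Adaptive & Everything\\
\citet{kim2025} & $\tilde O(d\sqrt T)$ stated; see Section~\ref{sec:example} & Non-adaptive & Gram matrix\\
\citet{gopalan2026} & $O(d\sqrt T)$ & Fixed & Nothing\\
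\textbf{This work} & $\Theta\Big(d^{3/2}\sqrt{\frac{T\log T}{\min\{d,\log(T+B)\}}}\Big)$ & Adaptive & Budget $B$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} lists the closest guarantees. The rate $\tilde O(d^{3/2}\sqrt T)$ is due to \citet{agrawal2013} and \citet{abeille2017}. \citet{kim2021} brought unselected contexts into \texttt{LinTS} through a doubly robust estimator, under distributional assumptions. For a fixed action set, \citet{gopalan2026} attains $O(d\sqrt T)$ with $O(d^2)$ storage. Changing contexts are therefore necessary for the lower bound proved here.

Earlier negative results for linear Thompson Sampling concern particular samplers. \citet{hamidi2020} show that \texttt{LinTS} can fail without variance inflation, and \citet{janz2026} show that ensemble sampling needs more than $d/2$ members. For unrestricted learners, \citet{li2019} prove a lower bound of $\Omega(d\sqrt{T\log T})$. \citet{jin2026} shows that the minimax regret is $\tilde\Theta(d^{3/4}\sqrt T)$ for adaptive contexts and polynomially large $K\ge d$. Bounds for unrestricted learners cannot separate samplers from \texttt{LinUCB}.

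Several ingredients of the lower bound are borrowed. Planting an arm along the normalized posterior error, among identically distributed decoys, is the device of \citet{jin2026}. There the correlation must be weak, since the learner remembers all contexts. Here it is perfect, and the decoys defeat the learner's memory. Hiding long vectors behind a ball comes from oracle lower bounds in convex geometry \citep{brieden2001}. Lemma~\ref{lem:compression} is a form of the direct-sum argument for the index problem \citep[see][]{kremer1999}. Gaining $\sqrt{\log T}$ from contexts of growing norm follows \citet{li2019}.

The matching sampler shares with \citet{zhang2022} the idea of scoring candidate parameters on past contexts. Its tools are rare switching and the method of mixtures \citep{abbasi2011}, discounted least squares \citep{russac2019}, multiplicative weights \citep{auer2002}, and a block approximation of the ball by a polytope \citep{kochol1994,brieden2001}.

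\section{Linear Contextual Bandit Problem}\label{sec:problem}

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Let $\|\cdot\|$ be the Euclidean norm and $\TV$ the total variation distance. Logarithms are natural, and all decision rules are measurable. Except in Section~\ref{sec:example}, assume
\begin{equation}\label{eq:range}
d\ge2,\qquad d^4\le T\le e^d,\qquad B\in\{0,1,2,\dots\},\qquad M:=T+B .
\end{equation}
These conditions imply $d\ge9$ and $T\ge6561$.

\subsection{Problem Formulation}
An unknown parameter satisfies $\|\ts\|\le1$. At round $t\in[T]$, the environment presents contexts $X_{1,t},\dots,X_{K,t}$ in the unit ball. They may depend on $\ts$ and on past contexts, actions and rewards, as in \citet{abbasi2011}, \citet{zhang2022} and \citet{jin2026}. The learner, who knows $T$, selects an arm $a_t$ with context $x_t:=X_{a_t,t}$. It observes $Y_t=x_t^\top\ts+\eta_t$, where $\eta_t$ is conditionally $1$-sub-Gaussian. The regret is
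\[
R(T):=\sum_{t=1}^T\Big(\max_{k\in[K]}X_{k,t}^\top\ts-x_t^\top\ts\Big).
\]

\begin{definition}\label{def:budget}
A \emph{learner with budget $B$} has a private random seed and an initially empty record. It selects $a_t$ using the seed, the record and the current contexts. After observing $Y_t$, it appends to the record:
\begin{enumerate}
\item[(i)] the exact values of $a_t$, $x_t$, $Y_t$ and $G_t:=\sum_{k=1}^KX_{k,t}X_{k,t}^\top$;
\item[(ii)] a list of $B$ arms, with repetitions allowed, and their exact contexts;
\item[(iii)] a string of $B$ bits.
\end{enumerate}
The list and the string are arbitrary functions of the seed, the record, all current contexts and $Y_t$. Nothing else is carried to later rounds.

The learner is a \emph{sampler} if $a_t$ is the smallest maximizer of $k\mapsto X_{k,t}^\top\tilde\theta_{k,t}$, where $\tilde\theta_{1,t},\dots,\tilde\theta_{K,t}\in\RR^d$ are functions of the seed and of the record before round $t$.
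\end{definition}

The sampled parameters may have any joint distribution, so they may be shared by the arms or drawn independently. Hypothetical contexts computed from $G_t$ and $x_t$ are free, as are pseudo-rewards computed from the record. Any other hypothetical context is either copied under (ii) or written at finite precision under (iii).

\texttt{LinTS}, ensemble sampling and \texttt{HCSA+TS} are samplers with budget $0$; see Section~\ref{sec:example} for the last. A sampler whose entire state between rounds fits in $B$ bits has budget $B$, so the lower bounds below are also space lower bounds. \texttt{LinUCB} is a learner with budget $0$, but it is not a sampler.

\section{Proposed Constructions}\label{sec:constructions}

\subsection{Design of Incompressible Contexts}\label{sec:environment}

The hard environment has one good arm in each round, pointing along the current estimation error. That arm belongs to one of many orthonormal bases, so the Gram matrix reveals nothing about it and a short summary reveals almost nothing. A larger set of shorter arms wins the sampler's maximization. The rewards of these arms carry little information.

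Let $M^{26}\le K\le e^{M/2}$. Fix $\kappa$ with $1\le\kappa\le\sqrt{d/\log T}$, and set
\[
n:=\lfloor d/2\rfloor,\qquad N:=M^{10},\qquad \lambda:=100d,\qquad \epsilon^2:=\frac{d\log T}{100T}.
\]
The noise is standard Gaussian. Define
\[
\Lambda_t:=\lambda I_d+\sum_{s<t}x_sx_s^\top,\qquad \mu_t:=\Lambda_t^{-1}\sum_{s<t}x_sY_s .
\]
Take the span of $n+1$ orthonormal eigenvectors of $\Lambda_t$ with the smallest eigenvalues. Inside it, choose by a fixed rule $n$ orthonormal vectors orthogonal to $\Lambda_t^{1/2}\mu_t$, and let $P_t\in\RR^{d\times n}$ have them as columns. Put $L_t:=\Lambda_t^{1/2}P_t$ and $z_t:=L_t^\top\ts$. Then
\begin{equation}\label{eq:whiten}
L_t^\top\mu_t=0,\qquad L_t^\top\Lambda_t^{-1}L_t=I_n .
\end{equation}

The \emph{planted environment} generates the contexts of round $t$ with fresh randomness, as follows.
\begin{enumerate}
\item Draw $J$ uniformly from $[N]$. Draw independent Haar orthogonal $n\times n$ matrices $U_1,\dots,U_N$, except that $U_J$ is conditioned to have first column $z_t/\|z_t\|$. If $z_t=0$, there is no conditioning.
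\item Assign the $Nn$ columns to arms by a uniformly random injection $\iota$. The arm with column $u$ has context $\kappa\epsilon L_tu$. These arms are \emph{long}.
\item Draw $w_1,\dots,w_K$ independently and uniformly from the unit sphere of $\RR^n$. Each remaining arm $k$ has context $\epsilon L_tw_k$. These arms are \emph{short}.
\end{enumerate}
If $\kappa>1$ and a long arm is played, the environment \emph{halts}, meaning that all later contexts are zero. The \emph{null environment} is the same, except that $U_J$ is never conditioned.

\begin{lemma}[Validity of the contexts]\label{lem:valid}
In both environments, all contexts lie in the unit ball. Before halting,
\[
G_t=\epsilon^2L_t\Big(\kappa^2NI_n+\sum_{k\text{ short}}w_kw_k^\top\Big)L_t^\top .
\]
\end{lemma}

\begin{proof}
If the environment has not halted before round $t$, then $\|x_s\|_{\Lambda_s^{-1}}=\epsilon$ for all $s<t$. Hence $\det(\Lambda_t/\lambda)=(1+\epsilon^2)^{t-1}\le T^{d/100}$. All eigenvalues of $\Lambda_t$ are at least $\lambda$, and $d-n\ge d/2$ of them are at least the $(n+1)$-th smallest. That eigenvalue is therefore at most $\lambda T^{1/50}$. It follows that
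\[
\|X_{k,t}\|^2\le\kappa^2\epsilon^2\lambda T^{1/50}\le d^3T^{-49/50}\le1 .
\]
The formula for $G_t$ follows from $U_jU_j^\top=I_n$.
\end{proof}

\subsection{Polytope-Augmented Thompson Sampling}\label{sec:algorithm}

The matching sampler perturbs its estimate along the vertices of a polytope. It learns which vertex tends to select uncertain arms. A larger budget allows more vertices, and hence shorter perturbations. Set
\[
q:=\begin{cases}\lceil(\log T)/20\rceil,&B<T,\\ \min\{d,\lfloor\log_3(B/d)\rfloor\},&B\ge T,\end{cases}
\qquad \chi:=2\sqrt{\lceil d/q\rceil}.
\]
In the first case $M\le T^2$, and in the second $B/d\ge B^{3/4}\ge\sqrt M$. Thus in both cases
\begin{equation}\label{eq:q}
\tfrac1{40}\min\{d,\log M\}\le q\le d,\qquad \chi^2\le8d/q .
\end{equation}

\begin{lemma}[A polytope around the ball]\label{lem:polytope}
There are $m\le d\,3^q$ vectors $p_1,\dots,p_m\in\RR^d$ of norm $\chi$ whose convex hull contains the unit ball.
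\end{lemma}

\begin{proof}
Split the coordinates into $\lceil d/q\rceil$ blocks of size at most $q$. On the unit sphere of each block, take a maximal set with pairwise distances greater than $1$. By a volume comparison, it has at most $3^q$ points. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. Multiply all these points by $\chi$. Any unit $u\in\RR^d$ has norm at least $2/\chi$ on some block, so $\max_jp_j^\top u\ge1$. The claim follows by separation.
\end{proof}

\begin{algorithm}[t]
\caption{Polytope-Augmented Thompson Sampling (\texttt{PATS})}\label{alg:pats}
\begin{algorithmic}[1]
\STATE Set $\alpha=1/(4d)$, $\beta=4\sqrt d$, $V=I_d$, $b=0$, $t=0$. Stop after round $T$.
\FOR{epochs $i=1,2,\dots$}
\STATE Set $V_i=V$, $\widehat\theta_i=V^{-1}b$, and $W_j=1$ for all $j\in[m]$.
\REPEAT
\STATE $t\gets t+1$. Draw a uniform sign $s_t$, and draw $j_t$ from $\pi_t(j):=\frac{W_j}{2\sum_lW_l}+\frac1{2m}$.
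\STATE Play greedily for $\tilde\theta_t:=\widehat\theta_i+s_t\beta V_i^{-1/2}p_{j_t}$.
\STATE $V\gets V+x_tx_t^\top$, \ $b\gets b+x_tY_t$, \ and $W_j\gets W_j(1+g_t(j)/H)$ for all $j$.
\UNTIL{$\det V\ge2\det V_i$}
\STATE $V\gets(1-\alpha)V+\alpha I_d$, \ $b\gets(1-\alpha)b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to define the feedback $g_t$ and the constant $H$ in Algorithm~\ref{alg:pats}. For a round $t$ in epoch $i$, let $x_t(j,s)$ be the context that the draw $(j_t,s_t)=(j,s)$ would select. Put
\[
\omega_t(j):=\tfrac12\big(\|x_t(j,+1)\|_{V_i^{-1}}+\|x_t(j,-1)\|_{V_i^{-1}}\big).
\]
Since $V\succeq I_d$ throughout, $\omega_t(j)\in[0,1]$.
\begin{itemize}
\item If $B<T$, set $H:=2m$ and $g_t(j):=\II(j=j_t)\|x_t\|_{V_i^{-1}}/\pi_t(j)$. This uses no unselected context.
\item If $B\ge T$, set $H:=1$ and draw $g_t(j)\sim\mathrm{Bernoulli}(\omega_t(j))$ for each $j$. This uses $m\le B$ bits.
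\end{itemize}
In both cases \texttt{PATS} is a sampler with budget $B$, and $g_t(j)\in[0,H]$ has conditional mean $\omega_t(j)$.

\section{Regret Analysis}\label{sec:analysis}

Let $\mathfrak R(d,T,B)$ be the supremum over $K$ of the smallest worst-case expected regret attainable by samplers with budget $B$ on $K$ arms.

\begin{theorem}[Optimal regret of augmented samplers]\label{thm:main}
There are universal constants $c,C>0$ such that, under \eqref{eq:range},
\[
c\,d^{3/2}\sqrt{\frac{T\log T}{\min\{d,\log(T+B)\}}}\le\mathfrak R(d,T,B)\le C\,d^{3/2}\sqrt{\frac{T\log T}{\min\{d,\log(T+B)\}}} .
\]
\end{theorem}

For $B\le T^{O(1)}$, the optimal regret is $\Theta(d^{3/2}\sqrt T)$. Regret $O(d^{3/2-\varepsilon}\sqrt T)$ requires $T+B\ge T^{\Omega(d^{2\varepsilon})}$, and regret $O(d\sqrt{T\log T})$ requires $T+B\ge e^{\Omega(d)}$. The theorem follows from the next two results, applied with $K=\max\{M^{26},3^d\}\le e^{M/2}$.

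\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M^{26}\le K\le e^{M/2}$.
\begin{enumerate}
\item[(a)] For every learner with budget $B$, some instance has $\EE R(T)\ge\frac1{30}\,d\sqrt{T\log T}$.
\item[(b)] For every sampler with budget $B$, some instance has
\[
\EE R(T)\ge10^{-3}\,d\sqrt{T\log T\cdot\frac{\min\{d,\log K\}}{\log M}} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Regret bound for \texttt{PATS}]\label{thm:upper}
For every $K$ and every instance, Algorithm~\ref{alg:pats} satisfies $\EE R(T)\le C\,d^{3/2}\sqrt{T\log T/\min\{d,\log M\}}$.
\end{theorem}

When $T$ and $B$ are polynomial in $d$, part (a) needs only polynomially many arms. A learner that keeps all contexts then attains $\tilde O(d^{3/4}\sqrt T)$ \citep{jin2026}. Under compression, no learner improves on the $O(d\sqrt T\log T)$ bound of \texttt{LinUCB} by more than a factor of order $\sqrt{\log T}$. For $B\le T^{O(1)}$, part (b) matches the $O(d\log T\sqrt{T\min\{d,\log K\}})$ bound of \citet{agrawal2013} within a factor of order $\log T$, throughout the stated range of $K$.

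\subsection{A Summary Cannot Locate the Planted Arm}

In this subsection and the next, draw $\ts\sim\mathcal N(0,\lambda^{-1}I_d)$ and fix the learner's seed. Let $O_t$ consist of the variables $\iota,w_1,\dots,w_K$ of round $t$ and the entries appended to the record in that round. The history $O_{<t}$ determines the record, the matrix $L_t$, and whether the environment has halted.

In the null environment, $\ts$ enters the likelihood only through the Gaussian rewards. So $\ts\sim\mathcal N(\mu_t,\Lambda_t^{-1})$ given $O_{<t}$, and this remains true after conditioning also on the contexts of round $t$. By \eqref{eq:whiten},
\begin{equation}\label{eq:posterior}
z_t\sim\mathcal N(0,I_n)\quad\text{under the null, given $O_{<t}$ and the contexts of round $t$.}
\end{equation}

\begin{lemma}[Indistinguishability]\label{lem:tv}
For every learner with budget $B$, the laws of $(\ts,O_1,\dots,O_T)$ in the planted and null environments are within total variation distance $2/T$.
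\end{lemma}

The proof is in Appendix~\ref{app:tv}. The comparison includes $\ts$ itself, so \eqref{eq:posterior} can be used to compute the regret in the planted environment.

\subsection{A Sampler Plays Only Short Arms}

The next lemma is the only place where the greedy form of a sampler is used. Its proof is in Appendix~\ref{app:short}.

\begin{lemma}[Long arms are not selected]\label{lem:short}
Let $\ell:=\min\{n,\log K\}$, and suppose that $\kappa^2=\ell/(416\log M)>1$. In the null environment, a sampler plays a long arm in some round with probability at most $4/T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=1$ for (a), and $\kappa^2=\max\{1,\ell/(416\log M)\}$ for (b). Both choices satisfy $\kappa^2\le d/\log T$. Define
\[
\rho_t:=\kappa\epsilon\|z_t\|-x_t^\top\ts,
\]
which is a function of $(\ts,O_1,\dots,O_t)$. Before halting, the planted arm has mean reward $\kappa\epsilon\|z_t\|$. Hence $R(T)\ge\sum_t\rho_t$ whenever the planted environment does not halt.

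Under the null, $x_t=L_tv_t$ with $\|v_t\|\le\kappa\epsilon$, where $v_t=0$ after halting. Thus $\rho_t=\kappa\epsilon\|z_t\|-v_t^\top z_t$. By \eqref{eq:posterior} and $\|z_t\|\ge\|z_t\|_1/\sqrt n$,
\[
\EE_{\rm null}\,\rho_t\ge\kappa\epsilon\sqrt{2n/\pi},\qquad
\EE_{\rm null}\,\rho_t^2\le\kappa^2\epsilon^2(n+1)\le2\kappa^2\epsilon^2n .
\]

Couple the two laws in Lemma~\ref{lem:tv} optimally. Let $\mathcal E$ be the event that the outcomes agree, no halting occurs, and $\|\ts\|\le1$. Halting is impossible when $\kappa=1$, and Lemma~\ref{lem:short} covers $\kappa>1$. Since $\EE\|\ts\|^2=1/100$, Markov's inequality gives $\PP(\mathcal E^c)\le6/T+1/100\le1/50$. Regret is nonnegative, so Cauchy--Schwarz yields
\[
\EE_{\rm planted}\big[R(T)\II(\|\ts\|\le1)\big]
\ge\sum_{t=1}^T\EE\big[\rho_t\II(\mathcal E)\big]
\ge T\kappa\epsilon\sqrt n\Big(\sqrt{\tfrac2\pi}-\tfrac15\Big)
\ge\frac{\kappa d\sqrt{T\log T}}{30}.
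\]
The last step uses $n\ge4d/9$.

This holds for every seed. After averaging over the seed, some fixed $\ts$ in the unit ball has at least this expected regret. By Lemma~\ref{lem:valid}, the resulting instance is admissible. This proves (a). Part (b) follows from $\kappa^2\ge\min\{d,\log K\}/(936\log M)$ and $30\sqrt{936}<10^3$.
\end{proof}

\subsection{Learning the Perturbation Direction}

Write $i(t)$ for the epoch of round $t$. The following lemma, proved in Appendix~\ref{app:epochs}, collects the properties of the estimator in Algorithm~\ref{alg:pats}.

\begin{lemma}[Epochs and confidence]\label{lem:epochs}
There are at most $3d\log T$ epochs, and $\sum_{t=1}^T\|x_t\|_{V_{i(t)}^{-1}}\le3\sqrt{dT\log T}$. With probability at least $1-1/T$, every epoch satisfies $\|\widehat\theta_i-\ts\|_{V_i}\le\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h_t(\theta):=\max_kX_{k,t}^\top\theta$. Let $\EE_t$ condition on the past and the current contexts, but not on $(j_t,s_t)$. Call epoch $i$ \emph{good} if $\|\widehat\theta_i-\ts\|_{V_i}\le\beta$. This is determined when the epoch starts. By Lemma~\ref{lem:epochs}, the other epochs contribute at most $2$ to the expected regret.

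In a good epoch, Lemma~\ref{lem:polytope} gives a probability vector $\nu$, also determined at its start, such that $\ts=\widehat\theta_i+\sum_j\nu_j\beta V_i^{-1/2}p_j$. By convexity,
\[
h_t(\ts)\le\sum_j\nu_j\,x_t(j,+1)^\top\big(\widehat\theta_i+\beta V_i^{-1/2}p_j\big)
\le h_t(\widehat\theta_i)+2\beta\chi\sum_j\nu_j\omega_t(j).
\]
The random sign and Jensen's inequality give $\EE_th_t(\tilde\theta_t)\ge h_t(\widehat\theta_i)$. Also, $\|\tilde\theta_t-\ts\|_{V_i}\le2\beta\chi$, so $x_t^\top\ts\ge h_t(\tilde\theta_t)-2\beta\chi\|x_t\|_{V_i^{-1}}$. Together these imply
\begin{equation}\label{eq:instant}
\EE_t\big[h_t(\ts)-x_t^\top\ts\big]\le2\beta\chi\,\EE_t\Big[\sum_j\nu_jg_t(j)+\|x_t\|_{V_i^{-1}}\Big].
\end{equation}

For $y\in[0,1]$, we have $y\log2\le\log(1+y)\le y$. Moreover, $W_j/\sum_lW_l\le2\pi_t(j)$ at the start of round $t$. Comparing $\log W_j$ with $\log\sum_lW_l$ at the end of the epoch therefore gives, for every $j$,
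\[
\sum_{t:\,i(t)=i}g_t(j)\le\tfrac32H\log m+3\sum_{t:\,i(t)=i}\sum_l\pi_t(l)g_t(l).
\]
Average this over $j\sim\nu$, and note that $\EE_t\sum_l\pi_t(l)g_t(l)=\EE_t\|x_t\|_{V_i^{-1}}$. Summing \eqref{eq:instant} over good epochs and applying Lemma~\ref{lem:epochs},
\[
\EE R(T)\le2+2\beta\chi\Big(12\sqrt{dT\log T}+5dH\log m\log T\Big).
\]

If $B<T$, then $m\le3dT^{0.06}$. If $B\ge T$, then $H\log m=O(d)$. In both cases, the last term in parentheses is $O(d^2T^{0.06}\log^2T)$. This is $O(\sqrt{dT})$ because $d^{3/2}\le T^{3/8}$. Substituting $\beta=4\sqrt d$ and \eqref{eq:q} completes the proof.
\end{proof}

\section{A Two-Armed Example}\label{sec:example}

\citet{kim2025} states an $\tilde O(d\sqrt T)$ regret bound, holding with probability $1-3\delta$, for context distributions specified in advance. Theorem~\ref{thm:lower} uses adaptive contexts, so that statement needs a separate examination.

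The algorithm \texttt{HCSA+TS} has parameters $\gamma,\delta\in(0,1)$. In this section, $V_t$ and $\widehat\theta_t$ denote its matrix and estimator. For contexts in the unit ball, $V_0=0$, and $V_t-V_{t-1}$ equals $I_d+x_tx_t^\top$ in a deterministic set of rounds and $G_t$ in the others. At round $t+1$, a candidate arm is selected greedily using independent draws
\[
\tilde\theta_{k,t+1}\sim\mathcal N(\widehat\theta_t,v_t^2V_t^{-1}),\qquad v_t^{-2}=2\log\frac{K(t+1)^2}{\delta}.
\]
The candidate is accepted with probability $\gamma$, independently of its value, and is otherwise redrawn. With probability at least $1-\delta$, every round accepts within the allowed number of trials. No action is specified for a failed round, and we let it play the last candidate. The algorithm is then a sampler with budget $0$.

Suppose that all rounds accept. Let $\check\theta_t$ be the ridge estimator with penalty $\gamma$. Every unplayed hypothetical context $Z$ receives the pseudo-reward $Z^\top\check\theta_t$. The played context receives $x_s^\top\check\theta_t+(Y_s-x_s^\top\check\theta_t)/\gamma$. By the ridge normal equations, least squares on these samples gives
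\begin{equation}\label{eq:hcsa}
\widehat\theta_t=\check\theta_t+\gamma^{-1}V_t^{-1}\sum_{s\le t}x_s(Y_s-x_s^\top\check\theta_t)=(I_d+V_t^{-1})\check\theta_t .
\end{equation}
The estimator is thus nearly the ridge estimator, while the sampling variance shrinks even in directions that are never played.

\begin{proposition}[Linear regret of \texttt{HCSA+TS}]\label{prop:hcsa}
Let $d=K=2$, let the contexts be the standard basis vectors, and let the rewards be noiseless. Fix $\gamma\in(0,1)$, $\delta\le1/20$, and any rule for the first action, which $V_0=0$ leaves undefined. For some $\ts\in\{(0.95,1),(1,0.95)\}$, with probability greater than $1/3$, $R(T)=T/20$ for all $T$.
\end{proposition}

\begin{proof}
Condition on acceptance in all rounds. By symmetry, assume that the first action is arm $1$ with probability at least $1/2$, and take $\ts=(0.95,1)$.

Suppose that arm $1$ was played in rounds $1,\dots,t$. Then $V_t$ is diagonal with diagonal entries in $[t,2t]$, and $\check\theta_t=(0.95\,t/(t+\gamma),\,0)$. By \eqref{eq:hcsa}, the second coordinate of $\widehat\theta_t$ is zero and the first is at least $0.95\frac{2t+1}{2t+2}\ge1/\sqrt2$. The difference of the two sampled scores is Gaussian with variance at most $2v_t^2/t$. So arm $2$ is played next with probability at most
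\[
\frac12\exp\Big(-\frac{t}{8v_t^2}\Big)=\frac12\Big(\frac{\delta}{2(t+1)^2}\Big)^{t/4}\le\frac{3^{-t}}2 .
\]
These bounds sum to $1/4$. Hence arm $1$ is played forever with probability at least $0.95\cdot\frac12\cdot\frac34>\frac13$.
\end{proof}

The instance satisfies the assumptions of \citet{kim2025} with $\theta_{\max}=\sqrt2$, so it contradicts the stated regret bound. On the same event $\|\widehat\theta_t-\ts\|_{V_t}\ge\sqrt t$, which contradicts the stated self-normalized bound. The coupling argument there treats the accepted hypothetical action as an unconditioned draw, whereas it always indexes the played context.

\section{Conclusion}

Against adaptive contexts, the value of data augmentation for Thompson Sampling depends on its size only through $\log(T+B)$. At polynomial horizons, no estimator or sampling distribution built on a Gram matrix, or on any summary of polynomial size, removes the extra factor $\sqrt d$. A learner with such a summary must examine the current contexts beyond a single greedy maximization.

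Theorem~\ref{thm:lower} uses an environment that observes past rewards, and it makes no claim about contexts fixed in advance. The sharp rate outside $d^4\le T\le e^d$, and the sharp joint dependence on $K$ and $B$ when $\log K\ll d$, are not determined here.

\appendix
\section{Missing Proofs}

\subsection{A Compression Inequality}

\begin{lemma}\label{lem:compression}
Let $U_1,\dots,U_N,U'$ be independent with common law $\nu$, and let $J$ be independent of them and uniform on $[N]$. Write $U=(U_1,\dots,U_N)$. Let $f(U)$ be a label taking at most $D$ values, and associate with each label $c$ a set $S_c\subseteq[N]$ of size at most $s$. Put $\Sigma:=\big(f(U),(U_j)_{j\in S_{f(U)}}\big)$. Then
\[
\TV\big((U_J,\Sigma),(U',\Sigma)\big)\le\frac sN+\sqrt{\frac{\log D}{2N}} .
\]
\end{lemma}

\begin{proof}
Let $p_c:=\PP\big(f(U)=c\mid(U_j)_{j\in S_c}\big)$. Given $\Sigma$ with label $c$, the variables $(U_j)_{j\notin S_c}$ follow their product law conditioned on an event of probability $p_c$. The relative entropy of this conditional law with respect to the product law is $\log(1/p_c)$.

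Let $\nu_j$ be the law of $U_j$ given $\Sigma$. Relative entropy with respect to a product law is superadditive, so
\[
\sum_{j\notin S_{f(U)}}\mathrm{KL}(\nu_j\,\|\,\nu)\le\log\frac1{p_{f(U)}} .
\]
Moreover, $\EE[1/p_{f(U)}]=\sum_c\EE[\II(f(U)=c)/p_c]\le D$, with $0/0=0$. Jensen's inequality gives $\EE\log(1/p_{f(U)})\le\log D$.

The distance in the lemma is at most $N^{-1}\EE\sum_j\TV(\nu_j,\nu)$. Indices in $S_{f(U)}$ contribute at most $s/N$. By Pinsker's inequality and Cauchy--Schwarz, the others contribute at most $\sqrt{\log D/(2N)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

\begin{proof}
\emph{Step 1: reduction to one round.}
In each environment, the law of $O_t$ given $\ts$ and the whole past depends only on $(\ts,O_{<t})$. Let $\PP^{(t)}$ be the law that uses the null environment in rounds $1,\dots,t$ and the planted one afterwards. The laws $\PP^{(t-1)}$ and $\PP^{(t)}$ differ only in the transition at round $t$.

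By the triangle inequality and data processing, it suffices to prove the following claim. Fix $O_{<t}$ and let $\ts\sim\mathcal N(\mu_t,\Lambda_t^{-1})$, which is the null posterior. Then the planted and null laws of $(\ts,O_t)$ are within distance $2M^{-2}$. Summing over $t$ then gives $2T/M^2\le2/T$. The two laws coincide after halting, so assume that the environment has not halted.

\emph{Step 2: an uninformative reward.}
Replace $Y_t$ by an independent $\mathcal N(0,1)$ variable. Let $Q_1$ and $Q_0$ be the resulting planted and null laws of $(\ts,O_t)$. Condition on $(\iota,w_1,\dots,w_K,Y_t)$, which has the same law in both cases and is independent of $(\ts,J,U)$. By Lemma~\ref{lem:valid}, this fixes $G_t$.

In the planted case, $z_t/\|z_t\|$ is uniform on the sphere by \eqref{eq:whiten}. Hence $U_1,\dots,U_N$ are independent Haar matrices, independent of $J$. Given $(J,U)$, the parameter $\ts$ is drawn from a kernel that depends only on $U_J$. Applying this kernel to an independent Haar matrix $U'$ instead produces the null case.

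Let the label $f(U)$ consist of $a_t$, the list of $B$ arms, and the bit string. It takes at most $D=2^BK^{B+1}$ values, and $\log D\le(B+1)(1+\log K)\le M^2$. Let $S_c$ index the matrices that supply the contexts of the arms named in $c$. Then $|S_c|\le B+1\le M$, and $O_t$ is a function of the variable $\Sigma$ in Lemma~\ref{lem:compression}. That lemma and data processing give
\[
\TV(Q_1,Q_0)\le\frac MN+\frac M{\sqrt{2N}}\le M^{-4}.
\]

\emph{Step 3: restoring the reward.}
The true planted and null laws have the same density
\[
\Gamma:=\exp\big(Y_t\,x_t^\top\ts-\tfrac12(x_t^\top\ts)^2\big)
\]
with respect to $Q_1$ and $Q_0$, respectively. This density is a function of $(\ts,O_t)$. Under either $Q\in\{Q_0,Q_1\}$, the reward is independent of $(x_t,\ts)$, $z_t$ is standard Gaussian, and $|x_t^\top\ts|\le\kappa\epsilon\|z_t\|$. Since $n\kappa^2\epsilon^2\le d^3/(100T)\le1/2$,
\[
\EE_Q\Gamma^2=\EE_Q\exp\big((x_t^\top\ts)^2\big)\le(1-2\kappa^2\epsilon^2)^{-n/2}\le\frac1{1-n\kappa^2\epsilon^2}\le2 .
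\]
By Cauchy--Schwarz, the distance between the true laws is
\[
\frac12\int\Gamma\,|dQ_1-dQ_0|
\le\frac12\Big(\int\Gamma^2\,d(Q_1+Q_0)\Big)^{1/2}\big(2\,\TV(Q_1,Q_0)\big)^{1/2}\le\sqrt2\,M^{-2}.
\]
This proves the claim of Step 1.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}

\begin{proof}
For $w$ uniform on the unit sphere of $\RR^n$, a unit vector $u$, and $0\le r\le1/2$,
\begin{equation}\label{eq:cap}
\frac{e^{-nr^2}}{2n}\le\PP(w^\top u\ge r)\le e^{-nr^2/2}.
\end{equation}
The upper bound is Lemma~2.2 of \citet{ball1997}. For the lower bound, let $b_n$ be the volume of the unit ball of $\RR^n$. The area of the cap is at least that of its base, which is $b_{n-1}(1-r^2)^{(n-1)/2}\ge b_{n-1}e^{-nr^2}$. The sphere has area $nb_n\le2nb_{n-1}$.

Fix a history $O_{<t}$ that has not halted. The vectors $\phi_k:=L_t^\top\tilde\theta_{k,t}$ are then fixed. After division by $\epsilon$, a short arm has score $w_k^\top\phi_k$, and a long arm with column $u$ has score $\kappa u^\top\phi_k$. Let $S$ contain the $\lceil\sqrt K\rceil$ arms with the largest $\|\phi_k\|$, with ties resolved in favor of smaller indices. Put $r:=\sqrt{\ell/(4n)}\le1/2$. Since $Nn\le M^{11}$ and $K\ge M^{26}$, the following three events are unlikely.
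\begin{enumerate}
\item \emph{The set $S$ contains a long arm.} This has probability at most $\lceil\sqrt K\rceil Nn/K\le2M^{-2}$.
\item \emph{No $k\in S$ satisfies $w_k^\top\phi_k\ge r\|\phi_k\|$.} By \eqref{eq:cap}, each $k$ satisfies this inequality independently with probability at least $K^{-1/4}/(2n)$. So the event has probability at most $\exp(-K^{1/4}/(2n))\le M^{-2}$.
\item \emph{Some long arm $k$ has score greater than $r\|\phi_k\|/2$.} Under the null, each column is uniform on the sphere and independent of $\iota$. By \eqref{eq:cap}, the event has probability at most $Nn\exp(-\ell/(32\kappa^2))\le M^{11}M^{-13}=M^{-2}$.
\end{enumerate}

Suppose that none of them occurs, and let $\tau:=\min_{k\in S}\|\phi_k\|$. If $\tau>0$, some short arm has score at least $r\tau$, while every long arm has score at most $r\tau/2$. If $\tau=0$, every arm outside $S$ has $\phi_k=0$. In that case $S$ contains an arm with $\phi_k=0$ whose index is smaller than all of theirs, so the smallest maximizer lies in $S$. In both cases a short arm is played. A union bound over the rounds gives failure probability at most $4T/M^2\le4/T$.
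\end{proof}

\subsection{Proof of Lemma~\ref{lem:epochs}}\label{app:epochs}

\begin{proof}
A completed epoch, including its discounting step, multiplies $\det V$ by at least $2(1-\alpha)^d\ge3/2$. Also $\mathrm{tr}\,V\le d+T$ throughout, so $\det V\le(1+T/d)^d\le T^d$. Hence there are at most $1+d\log T/\log(3/2)\le3d\log T$ epochs.

Let $V_i^+$ be the value of $V$ at the end of epoch $i$, before discounting. One round at most doubles the determinant, so $\det V_i^+\le4\det V_i$. Since $\det(I+A)\ge1+\mathrm{tr}\,A$ for $A\succeq0$,
\[
\sum_{t:\,i(t)=i}\|x_t\|_{V_i^{-1}}^2\le\frac{\det V_i^+}{\det V_i}-1\le3 .
\]
Summing over epochs and applying Cauchy--Schwarz proves the second claim.

For the last claim, define $\xi:=b-(V-I_d)\ts$ and $\Phi:=\|\xi\|_{V^{-1}}^2$. Each round adds $x_t\eta_t$ to $\xi$, and discounting multiplies $\xi$ by $1-\alpha$. Let $\Phi_i$ and $\Phi_i^+$ be the values of $\Phi$ at the start of epoch $i$ and at its end, before discounting.

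Within an epoch, $\exp(u^\top\xi-u^\top Vu/2)$ is a nonnegative supermartingale for each $u\in\RR^d$. Integrating over $u$ shows that $e^{\Phi/2}/\sqrt{\det V}$ is one as well. Optional stopping and $\det V_i^+\le4\det V_i$ give
\[
\EE\big[e^{\Phi_i^+/2}\,\big|\,\text{history at the start of epoch }i\big]\le2e^{\Phi_i/2}.
\]
Since $V_{i+1}\succeq(1-\alpha)V_i^+$, we also have $\Phi_{i+1}\le(1-\alpha)\Phi_i^+$.

Let $c_i:=\EE[e^{\Phi_i/2}\,\II(\text{epoch $i$ starts})]$. Then $c_1=1$, and Jensen's inequality gives $c_{i+1}\le(2c_i)^{1-\alpha}$. By induction, $c_i\le2^{1/\alpha}\le e^{3d}$. By Markov's inequality, epoch $i$ starts with $\Phi_i>10d$ with probability at most $e^{-2d}\le T^{-2}$. There are at most $T$ epochs. Finally, $\widehat\theta_i-\ts=V_i^{-1}(\xi-\ts)$ at the start of epoch $i$. So with probability at least $1-1/T$, every epoch satisfies
\[
\|\widehat\theta_i-\ts\|_{V_i}\le\sqrt{10d}+1\le4\sqrt d=\beta . \qedhere
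\]
\end{proof}

\end{document}
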